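# Sharp Kolmogorov widths of Lipschitz classes under isotropic log-concave inputs, and the advantage of dictionary-based models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The advantage of a dictionary-based model over the best linear one is governed by Kolmogorov widths, which depend on the number $d$ of variables and on the domain. We determine this dependence for every isotropic log-concave probability measure $\mu$, in particular for every convex body in isotropic position. Up to absolute constants, the $n$-width in $\mathcal L^2_\mu$ of the set of all 1-Lipschitz functions is

$$\Big(1+\frac{\log n}{\log(ed/\log n)}\Big)^{-1/2}\quad(2\le n\le e^d),\qquad d^{-1/2}n^{-1/d}\quad(n\ge e^d).$$

For the Sobolev classes $W^k_p$ with $p>2$, the width, once finite, is the $k$-th power of this quantity up to constants depending only on $k$ and $p$. The statement fails for $W^1_2$. Consequently, a single linear model of dimension $(ed)^{C/\varepsilon^2}$, depending on $\mu$, approximates within $\varepsilon\le1$ the unit variational ball of every dictionary of 1-Lipschitz units. We also find the order of the entropy numbers of the centered Lipschitz class and bound from below its approximation by finite dictionaries. The proofs use the recent Kannan–Lovász–Simonovits and slicing theorems.

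**Keywords:** Linear approximation; Variable-basis approximation; Kolmogorov width; Model complexity; Convex domains; Log-concave measures

## 1. Introduction

A *linear model* combines the first $n$ members of a sequence of functions fixed in advance. A *variable-basis model*, such as a perceptron, radial or kernel network, selects its $n$ units from a *dictionary* after the target is given. This freedom makes optimization harder, so one wants to know how much it saves, especially when the number $d$ of inputs is large.

Barron (1993) and Kůrková and Sanguineti (2002) measured the saving by comparing network errors with Kolmogorov widths. Gnecco, Kůrková, and Sanguineti (2011) treated general dictionaries by means of singular numbers of integral operators. They noticed that a volume factor in their bounds behaves very differently on the ball and on the cube. The singular numbers depend on the domain too, so two questions remain. How large can the advantage over linear models be? And how does it depend on the domain?

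Precise answers are available in special settings. Siegel and Xu (2024) found the order of the widths of Heaviside and ReLU dictionaries for fixed $d$, and Wu and Long (2022) tracked the dependence on $d$ on the sphere. Kühn, Mayer, and Ullrich (2016) determined the widths of Sobolev classes on the torus uniformly in $n$ and $d$. Hsu, Sanford, Servedio, and Vlatakis-Gkaragkounis (2021) treated Lipschitz functions on the cube. The last three works rely on explicit orthogonal bases.

The closest earlier work is by Bizeul and Klartag (2025), who studied Lipschitz functions under log-concave measures. They obtained matching entropy and regression estimates in a range of accuracies, provided that polynomials converge as fast as they do for the Gaussian measure. This proviso can fail: polynomials may need degree exponential in $1/\varepsilon$ to reach accuracy $\varepsilon$.

In this paper, we show that the *best* linear approximator needs no such proviso. Let $\mu$ be any isotropic log-concave measure on $\mathbb R^d$, and let $\mathrm{Lip}$ be the set of 1-Lipschitz functions. We prove that

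$$c\,\Lambda(n,d)^{-1/2}\le d_n(\mathrm{Lip};\mathcal L^2_\mu)\le C\,\Lambda(n,d)^{-1/2}\qquad\text{for all } n,d\ge1,$$

where $c$ and $C$ are absolute constants and $\Lambda$ is an explicit function that does not involve $\mu$. It has the same order as the function arising on the torus. An analogous estimate holds for the classes $W^k_p$, $p>2$, as soon as $n$ reaches the dimension of the polynomials of degree less than $k$. The upper bound applies at once to all Lipschitz units, including radial units and networks of arbitrary depth.

For $n=1$, the upper bound is equivalent to the Kannan–Lovász–Simonovits (KLS) conjecture (see Milman, 2009). That conjecture was recently proved by Bizeul, Klartag, and Lehec (2026), and also by Song and Zhang. We use it as a tool, and our main task is to pass from $n=1$ to all $n$.

Counting eigenvalues of the Laplacian cannot do this, since an isotropic convex body may have $\exp(cd^{2/3})$ of them below an absolute constant. We count them only outside a small exceptional set. To do so, we show that the Langevin flow contracts exponentially *on average*, and we turn this into a pointwise bound on its transition density.

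Section 2 fixes the notation and recalls the geometric results that we use. Section 3 proves the main inequality. Upper and lower bounds follow in Sections 4 and 5 and are combined in Section 6. Section 7 contains examples, and Section 8 some closing remarks.

## 2. Approximation under log-concave inputs

Throughout, $\mu$ is a probability measure on $\mathbb R^d$ with a log-concave density. We assume that it is *isotropic*, i.e., has mean zero and identity covariance. The uniform measure on any convex body takes this form after an affine change of variables.

We write $\|\cdot\|$ for the norm of $\mathcal L^2_\mu$ and $\|\cdot\|_p$ for that of $\mathcal L^p_\mu$. Vectors, matrices and tensors are measured by the Euclidean norm $|\cdot|$ of the array of all their entries. The letters $c,C$ denote positive constants, which may change from line to line and depend only on the parameters shown as subscripts. The symbol $\asymp$ means equality up to absolute factors.

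For $M,A\subseteq\mathcal L^2_\mu$, let $\|f-A\|:=\inf_{g\in A}\|f-g\|$. The *deviation* and the *Kolmogorov width* are

$$\delta(M,A):=\sup_{f\in M}\|f-A\|,\qquad d_n(M):=\inf_{\dim V\le n}\delta(M,V).$$

For a bounded dictionary $G$, the set $\mathrm{span}_nG$ consists of the linear combinations of at most $n$ of its elements. The unit ball in $G$-variation is $B_1(\|\cdot\|_G):=\mathrm{cl\,conv}(G\cup-G)$. It has the same deviation from every subspace as $G$. The Maurey–Jones–Barron estimate (Gnecco et al., 2011, Corollary 1) reads

$$\delta(B_1(\|\cdot\|_G),\mathrm{span}_nG)\le n^{-1/2}\sup_{g\in G}\|g\|.\tag{1}$$

Let $\mathcal A$ be the space of smooth functions on $\mathbb R^d$ whose derivatives of all orders grow at most polynomially. For an integer $k\ge1$ and $2\le p\le\infty$, let $W^k_p$ be the closure in $\mathcal L^2_\mu$ of

$$\{f\in\mathcal A\mid \|D^kf\|_p\le1\}.$$

Mollification shows that $\mathrm{Lip}\subseteq W^1_\infty$. The class $W^k_p$ contains the space $\mathcal P_k$ of polynomials of degree less than $k$, so its $n$-width is infinite for $n<\dim\mathcal P_k$.

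To describe the rates, put $h(s):=s\log(e/s)$ for $0<s\le1$ and $h(s):=1+\frac12\log s$ for $s\ge1$. Define

$$N_d(\lambda):=e^{d\,h(\lambda/d)}=\begin{cases}(ed/\lambda)^\lambda,&1\le\lambda\le d,\\ (e^2\lambda/d)^{d/2},&\lambda\ge d,\end{cases}$$

$$\Lambda(n,d):=\min\{\lambda\ge1\mid N_d(\lambda)\ge n\}.$$

The function $N_d$ is continuous and increasing, and $ed\le N_d(\lambda)\le(ed)^\lambda$. Moreover,

$$\Lambda(n,d)\asymp1+\frac{\log n}{\log(ed/\log n)}\quad(2\le n\le e^d),\qquad \Lambda(n,d)=e^{-2}d\,n^{2/d}\quad(n\ge e^d).$$

The next lemma lets us absorb various factors into the argument of $N_d$.

**Lemma 1.** *Let $a\ge1$ and $1\le\lambda'\le\lambda$. Then*

(i) $N_d(\lambda)\,N_d(\min\{\lambda,d\})^a\le N_d(C_a\lambda)$, *and in particular* $(ed)^aN_d(\lambda)\le N_d(C_a\lambda)$;

(ii) $N_d(\lambda')\le\sqrt{d\lambda'/\lambda}\;N_d(\lambda)$.

**Proof.** (i) Let $b>1$. For $s\ge1/b$ we have $h(b^2s)\ge h(s)+\frac12\log b$. For $s<1/b$ we have $h(b^2s)\ge h(bs)\ge b\,h(s)/(1+\log b)$. So if $b$ is large in terms of $a$, then $h(b^2s)\ge h(s)+a\min\{h(s),1\}$ for all $s$.

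(ii) For $\lambda\le d$ this follows from monotonicity. For $\lambda>d$, we have $N_d(\lambda')/N_d(\lambda)\le(\max\{\lambda',d\}/\lambda)^{1/2}$. □

The following theorem collects the three deep results that we quote. Part (i) is the KLS theorem (Bizeul et al., 2026, Theorem 1.1). Part (ii) is the slicing theorem (Klartag & Lehec, 2025, (5) and (6)), combined with the fact that a centered log-concave density is at most $e^d$ times its value at the origin (Fradelizi, 1997). Part (iii) is the integrated form of Guan's bound (Klartag & Lehec, 2025, Lemma 2.3 with (9) and (10)).

**Theorem 1.** *There are absolute constants $\kappa,C_1\ge1$ such that, for every isotropic log-concave $\mu$:*

(i) $\mathrm{Var}_\mu f\le\kappa\|\nabla f\|^2$ *for all locally Lipschitz $f\in\mathcal L^2_\mu$;*

(ii) *the density of $\mu$ is at most $C_1^d$;*

(iii) *if $X\sim\mu$, $Z$ is an independent standard Gaussian vector and $s>0$, then* $E\big|E[X\mid sX+\sqrt sZ]\big|^2\le C_1sd$.

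We use two standard consequences of (i). First, every $f\in\mathrm{Lip}$ satisfies

$$\mu\Big\{f\ge\int f\,d\mu+r\Big\}\le3e^{-r/\sqrt\kappa}\qquad(r\ge0)\tag{2}$$

(Bakry, Gentil, & Ledoux, 2014, Section 4.4). Second, $\|f-\int f\,d\mu\|_p\le C_p\|\nabla f\|_p$ for $2\le p<\infty$ (Milman, 2009, Section 2). Let $F$ be a tensor field with entries in $\mathcal A$ and mean zero. Applying the last inequality to $|F|$, and (i) to the entries of $F$, we get

$$\|F\|_p\le C_p\|DF\|_p.\tag{3}$$

## 3. A Poincaré inequality with an arbitrarily small constant

In this section, we show that the constant $\kappa$ can be replaced by $4/\lambda$. The price is finitely many linear functionals and a small weight.

**Theorem 2.** *Let $\mu$ be isotropic and log-concave. In each of the two cases below, there are $e_1,\dots,e_n\in\mathcal L^2_\mu$ of norm at most one and a measurable $w:\mathbb R^d\to[0,1]$ such that*

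$$\|f\|^2\le\sum_{i=1}^n\langle f,e_i\rangle^2+\frac4\lambda\|\nabla f\|^2+5\int wf^2\,d\mu\qquad\text{for all } f\in\mathcal A.\tag{4}$$

(i) *If $1\le\lambda\le d$, one can take $n\le2N_d(\lambda)^{8(\kappa+1)}$ and $\int w\,d\mu\le3(ed/\lambda)^{-2\sqrt\lambda}$.*

(ii) *If $\lambda\ge d$ and $R\ge1$, one can take $n\le(CR\sqrt{\lambda/d})^d$ and $w=1_{\{|x|>R\sqrt d\}}$.*

The proof needs three lemmas, in which $\mu$ is *regular*. By this we mean that $d\mu=e^{-U}dx$, where $U$ is smooth and convex and each of its derivatives of order at least two is bounded.

Every isotropic log-concave measure is a limit in total variation of regular isotropic ones. Indeed, restrict it to a large ball, convolve with a narrow Gaussian, and normalize. The resulting potential is a quadratic function minus the logarithmic Laplace transform of a compactly supported measure.

For regular $\mu$, put $H:=D^2U$, $\mathsf L:=\Delta-\nabla U\cdot\nabla$ and $P_t:=e^{t\mathsf L}$. Let $\Phi_t(x)$ solve

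$$d\Phi_t=-\nabla U(\Phi_t)\,dt+\sqrt2\,dB_t,\qquad\Phi_0=x,$$

with the same Brownian motion $B$ for all $x$. Let $\nu_{t,x}$ be the law of $\Phi_t(x)$, so that $P_tu(x)=\int u\,d\nu_{t,x}$. Denote by $\mathsf W$ the quadratic Wasserstein distance and by $\mathrm{KL}$ the relative entropy.

Convexity of $U$ implies, for bounded $u$ and probability measures $\nu$,

$$(P_tu(x))^2\le P_t(u^2)(y)\,e^{|x-y|^2/(2t)},\tag{5}$$

$$\mathsf W(\nu,\nu_{t,x})^2\le4t\,\mathrm{KL}(\nu\,|\,\nu_{t,x}),\tag{6}$$

$$|\nabla P_tu|\le(2t)^{-1/2}\sup|u|.\tag{7}$$

Here (5) is the Harnack inequality of Wang (1997). Inequality (6) follows from the local logarithmic Sobolev inequality and the Otto–Villani theorem, and (7) from the reverse local Poincaré inequality. See Bakry et al. (2014, Sections 4.7, 5.5, 5.6 and 9.6).

The first lemma shows that a typical starting point is forgotten exponentially fast, even though $U$ need not be uniformly convex. Its first step separates the mean of a vector field from the rest, as Klartag (2023) does for gradients of eigenfunctions.

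**Lemma 2.** *Let $\omega_t(x):=\mathsf W(\nu_{t,x},\mu)$. Then $\omega_t\in\mathrm{Lip}$ and*

$$\|\omega_t\|^2\le2\kappa d\,e^{-t/(\kappa+1)}.$$

**Proof.** Let $v$ be a smooth vector field, bounded together with its derivatives, and let $q:=\nabla U\cdot v-\mathrm{div}\,v$. Integration by parts gives $\int v_i\,d\mu=\int x_iq\,d\mu$ and

$$\|q\|^2=\int\Big(\sum_{i,j}\partial_iv_j\,\partial_jv_i+v^{T}Hv\Big)d\mu\le\int\big(|Dv|^2+v^THv\big)d\mu.$$

The coordinates $x_i$ are orthonormal in $\mathcal L^2_\mu$, so $|\int v\,d\mu|\le\|q\|$. Bounding the variances of the $v_i$ by Theorem 1(i), and using $H\succeq0$, we obtain

$$\|v\|^2\le(\kappa+1)\int\big(|Dv|^2+v^THv\big)d\mu.\tag{8}$$

The Jacobian $J_t:=D_x\Phi_t$ satisfies $\dot J_t=-H(\Phi_t)J_t$ and $J_0=I$. Its operator norm is therefore at most one. Hence $\mathsf W(\nu_{t,x},\nu_{t,y})\le|x-y|$, and $\omega_t\in\mathrm{Lip}$.

Put $M_t(x):=E[J_t(x)^TJ_t(x)]$. By regularity, this symmetric matrix field and its spatial derivatives are bounded, locally uniformly in $t$. The Markov property gives $M_{t+s}=E[J_s^TM_t(\Phi_s)J_s]$. Differentiating at $s=0$, we get

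$$\partial_tM_t=\mathsf LM_t-HM_t-M_tH,\qquad M_0=I.$$

Applying (8) to each column of $M_t$ yields

$$\frac12\frac d{dt}\|M_t\|^2=-\int\big(|DM_t|^2+2\,\mathrm{tr}(M_tHM_t)\big)d\mu\le-\frac{\|M_t\|^2}{\kappa+1}.$$

Since $\|M_0\|=\sqrt d$, it follows that

$$\int E|J_t|^2d\mu=\int\mathrm{tr}\,M_t\,d\mu\le\sqrt d\,\|M_t\|\le d\,e^{-t/(\kappa+1)}.$$

If $y\sim\mu$ is independent of $B$, then $\Phi_t(y)\sim\mu$. For each fixed Brownian path, apply Theorem 1(i) to the coordinates of $\Phi_t$. This gives

$$\|\omega_t\|^2\le E\iint|\Phi_t(x)-\Phi_t(y)|^2d\mu(x)\,d\mu(y)\le2\kappa\int E|J_t|^2d\mu.\qquad\square$$

The second lemma converts a transport distance into an $\mathcal L^2$ bound on the transition density. It is related to the local hypercontractivity of Bakry, Bolley, and Gentil (2012).

**Lemma 3.** *For all $t>0$, $x\in\mathbb R^d$ and $u\in\mathcal L^2_\mu$,*

$$(P_{3t}u(x))^2\le\|u\|^2\exp\big(\omega_t(x)^2/(2t)\big).$$

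**Proof.** By positivity of $P_{3t}$ and monotone approximation, we may assume that $u$ is bounded and $\inf u>0$. Let $\nu$ have density $P_{2t}u/P_{3t}u(x)$ with respect to $\nu_{t,x}$, and put $\mathcal K:=\mathrm{KL}(\nu\,|\,\nu_{t,x})$. Then

$$\log P_{3t}u(x)+\mathcal K=\int\log P_{2t}u\,d\nu.$$

By (5), $\log P_{2t}u(y)\le\frac12\log P_{2t}(u^2)(z)+|y-z|^2/(8t)$. Integrate this against an optimal coupling of $y\sim\nu$ and $z\sim\mu$. Jensen's inequality and the invariance of $\mu$ give

$$\int\log P_{2t}u\,d\nu\le\log\|u\|+\frac{\mathsf W(\nu,\mu)^2}{8t}.$$

By the triangle inequality and (6), $\mathsf W(\nu,\mu)^2\le8t\mathcal K+2\omega_t(x)^2$. The term $\mathcal K$ cancels, leaving $\log P_{3t}u(x)\le\log\|u\|+\omega_t(x)^2/(4t)$. □

The third lemma counts low frequencies on a set $S$. It uses a concentration operator, in the manner of Landau (1967).

**Lemma 4.** *Let $\lambda,\tau>0$. Suppose that $(P_\tau u(x))^2\le b(x)\|u\|^2$ for all $u\in\mathcal L^2_\mu$ and all $x$ in a Borel set $S$, where $\int_Sb\,d\mu<\infty$. Then (4) holds with $w=1_{S^c}$, orthonormal $e_i$, and*

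$$n\le2e^{2\tau\lambda}\int_Sb\,d\mu.$$

**Proof.** Let $\Pi$ be the spectral projection of $-\mathsf L$ onto $[0,\lambda]$. By assumption, the squared Hilbert–Schmidt norm of $1_SP_\tau$ is at most $\int_Sb\,d\mu$. Also $\Pi=P_\tau(e^{-\tau\mathsf L}\Pi)$, where the second factor has norm at most $e^{\tau\lambda}$. So the operator $Q:=1_S\Pi1_S$ satisfies

$$0\preceq Q\preceq I,\qquad\mathrm{tr}\,Q=\|1_S\Pi\|_{HS}^2\le e^{2\tau\lambda}\int_Sb\,d\mu.$$

Let $V$ be the span of its eigenfunctions with eigenvalues greater than $1/2$, and let $e_1,\dots,e_n$ be an orthonormal basis of $V$. Then $n\le2\,\mathrm{tr}\,Q$, and the $e_i$ vanish outside $S$.

The spectral theorem gives $\|(I-\Pi)f\|^2\le\lambda^{-1}\|\nabla f\|^2$. Hence, for $g:=1_Sf$,

$$\tfrac12\|g-V\|^2\le\langle(I-Q)g,g\rangle=\|(I-\Pi)g\|^2\le\frac2\lambda\|\nabla f\|^2+2\|1_{S^c}f\|^2.$$

Since $\|f\|^2-\sum_i\langle f,e_i\rangle^2=\|g-V\|^2+\|1_{S^c}f\|^2$, we get (4). □

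**Proof of Theorem 2.** Suppose first that $\mu$ is regular.

(i) Let $t:=(\kappa+1)\log(ed/\lambda)$ and $S:=\{\omega_t\le2t\sqrt\lambda\}$. By Lemma 2, $\int\omega_t\,d\mu\le\sqrt{\kappa\lambda}\le t\sqrt\lambda$. Thus (2) and $\kappa+1\ge2\sqrt\kappa$ give

$$\mu(S^c)\le3e^{-t\sqrt{\lambda/\kappa}}\le3(ed/\lambda)^{-2\sqrt\lambda}.$$

By Lemma 3, we can apply Lemma 4 with $\tau=3t$ and $b=e^{2t\lambda}$. It gives $n\le2e^{8t\lambda}=2N_d(\lambda)^{8(\kappa+1)}$.

(ii) Let $\tau:=d/\lambda\le1$ and $S:=\{|x|\le R\sqrt d\}$. Partition $S$ into at most $(3R/\sqrt\tau)^d$ cells of diameter at most $2\sqrt{\tau d}$. For $x$ in a cell $S'$ of positive measure, averaging (5) over $y\in S'$ gives

$$(P_\tau u(x))^2\le e^{2d}\|u\|^2/\mu(S').$$

Lemma 4 now yields $n\le2e^{4d}(3R\sqrt{\lambda/d})^d$.

For general $\mu$ with density $\rho$, take regular isotropic densities $\rho_m\to\rho$ in $\mathcal L^1(dx)$. Let $e_{i,m}$ and $w_m$ be the objects just constructed, padded with zero functions so that $n$ does not depend on $m$. Along a subsequence, $e_{i,m}\sqrt{\rho_m}$ converges weakly in $\mathcal L^2(dx)$ to some $u_i$, and $w_m$ converges weak-* in $\mathcal L^\infty(dx)$ to some $w$. Put $e_i:=u_i/\sqrt\rho$ on $\{\rho>0\}$.

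Since $\sqrt{\rho_m}\to\sqrt\rho$ in $\mathcal L^2(dx)$, every term of (4) passes to the limit when $f$ is smooth and compactly supported. So does the integral of the weight. Multiplication by cutoff functions extends (4) to $\mathcal A$. □

## 4. Upper bounds for linear approximation

In this section, we use Theorem 2 to build a linear approximator with a fixed ordering. The next lemma extends (4) to higher derivatives.

**Lemma 5.** *If (4) holds, then for every $k\ge1$ there is a subspace $V_k$ of dimension at most $kd^{k-1}n$ such that, for all $f\in\mathcal A$,*

$$\|f-V_k\|\le(4/\lambda)^{k/2}\|D^kf\|+\sqrt5\sum_{j=0}^{k-1}(4/\lambda)^{j/2}\|\sqrt w\,D^jf\|.\tag{9}$$

**Proof.** By (4), the linear map

$$f\mapsto\big((\langle f,e_i\rangle)_{i\le n},\ 2\lambda^{-1/2}\nabla f,\ \sqrt{5w}\,f\big)\in\mathbb R^n\oplus(\mathcal L^2_\mu)^d\oplus\mathcal L^2_\mu$$

does not decrease norms. Its inverse extends to a contraction from this Hilbert space into $\mathcal L^2_\mu$. So there are a subspace $V_1$ of dimension at most $n$ and operators $A,A'$, of norms at most $2\lambda^{-1/2}$ and $\sqrt5$, such that

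$$f-A\nabla f-A'(\sqrt wf)\in V_1\qquad(f\in\mathcal A).$$

Put $V_{k+1}:=V_1+A((V_k)^d)$. Then $\dim V_{k+1}\le n+d\dim V_k$ and

$$\|f-V_{k+1}\|\le2\lambda^{-1/2}\Big(\sum_{i=1}^d\|\partial_if-V_k\|^2\Big)^{1/2}+\sqrt5\|\sqrt wf\|.$$

Induction and Minkowski's inequality give (9). □

**Theorem 3.** *For every isotropic log-concave $\mu$ and every $k\ge1$, there is an orthonormal sequence $\psi_1,\psi_2,\dots$ in $\mathcal L^2_\mu$ such that, for all $p\in(2,\infty]$ and $n\ge\dim\mathcal P_k$,*

$$\delta\big(W^k_p,\mathrm{span}\{\psi_1,\dots,\psi_n\}\big)\le C_{k,p}\,\Lambda(n,d)^{-k/2}.$$

**Proof.** Since $W^k_\infty\subseteq W^k_4$, we may assume that $p<\infty$. Let $f\in\mathcal A$ and $\|D^kf\|_p\le1$. Subtract an element of $\mathcal P_k$ so that $D^{k-1}f,\dots,Df,f$ have mean zero. By (3), $\|D^jf\|_p\le C_{k,p}$ for $0\le j\le k$. Hölder's inequality then gives, for every weight $0\le w\le1$,

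$$\|\sqrt w\,D^jf\|\le C_{k,p}\Big(\int w\,d\mu\Big)^{1/2-1/p}\qquad(0\le j\le k).\tag{10}$$

For every $\lambda\ge1$ we construct a subspace $V(\lambda)$, independent of $f$ and $p$, with

$$\dim V(\lambda)\le N_d(C_k\lambda),\qquad\|f-V(\lambda)\|\le C_{k,p}\lambda^{-k/2}.\tag{11}$$

*The case $\lambda\le d$.* Take the space supplied by Theorem 2(i) and Lemma 5. The dimension bound follows from Lemma 1(i). The error bound follows from (9), (10) and $\int w\,d\mu\le3e^{-2\sqrt\lambda}$.

*The case $\lambda>d$.* Fix a smooth nonincreasing function $\eta$, equal to 1 on $(-\infty,4]$ and to 0 on $[16,\infty)$. Put

$$\eta_j(x):=\eta\big(|x|^2/(4^jd)\big),\qquad\chi_0:=\eta_0,\qquad\chi_j:=\eta_j-\eta_{j-1}\quad(j\ge1).$$

On the support of $\eta_j$, the gradient and Hessian of $|x|^2/(4^jd)$ have norms at most 8 and 2. By the chain rule, $|D^i\chi_j|\le C_k$ for $i\le k$, uniformly in $j$ and $d$.

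The function $\chi_j$ vanishes for $|x|\ge2^{j+2}\sqrt d$. If $j\ge1$, it also vanishes for $|x|\le2^j\sqrt d$, and (2) gives

$$\mu\{|x|\ge2^j\sqrt d\}\le3\exp\big(-2^{j-1}\sqrt{d/\kappa}\big).\tag{12}$$

By the Leibniz rule and (10), $\|D^k(\chi_jf)\|\le C_{k,p}\exp(-c_p2^j)$ for all $j\ge0$.

Let $J:=\lfloor\log_{16}(\lambda/d)\rfloor$. For $0\le j\le J$, apply Theorem 2(ii) and Lemma 5 with the parameters $16^{-j}\lambda\ge d$ and $R=2^{j+2}$. Let $V(\lambda)$ be the sum of the resulting spaces. Then

$$\dim V(\lambda)\le kd^{k-1}\sum_{j\ge0}\big(C2^{-j}\sqrt{\lambda/d}\big)^d\le N_d(C_k\lambda).$$

When (9) is applied to $\chi_jf$, the weighted terms vanish. Hence

$$\|f-V(\lambda)\|\le C_{k,p}\lambda^{-k/2}\sum_{j\ge0}4^{jk}e^{-c_p2^j}+\|(1-\eta_J)f\|.$$

The function $1-\eta_J$ vanishes for $|x|\le2^{J+1}\sqrt d$, and $2^{J+1}\sqrt d\ge\lambda^{1/4}$. By (10) and (12), the last term is at most $C_{k,p}\exp(-c_p\lambda^{1/4})$. This proves (11).

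*The ordering.* Put $X_{-1}:=\mathcal P_k$ and $X_i:=X_{i-1}+V(2^i)$ for $i\ge0$. By (11) and Lemma 1, there is $b_k>1$, depending only on $k$, such that

$$\dim X_i\le N_d(b_k2^i),\qquad\delta(W^k_p,X_i)\le C_{k,p}2^{-ik/2}\qquad(i\ge0).\tag{13}$$

Choose $(\psi_j)$ so that every $X_i$, $i\ge-1$, is spanned by an initial segment. If $\Lambda(n,d)\ge b_k$, take the largest $i$ with $b_k2^i\le\Lambda(n,d)$. Then $\dim X_i\le n$, and (13) gives the claim. If $\Lambda(n,d)<b_k$, use $\delta(W^k_p,\mathcal P_k)\le C_{k,p}$. □

## 5. Lower bounds for linear and variable-basis approximation

As in Gnecco et al. (2011), our lower bounds come from an integral operator. Following Ismagilov (see Wu & Long, 2022), we use the whole tail of its spectrum.

For $t>0$, let $T$ be the operator on $\mathcal L^2_\mu$ with the Gaussian kernel

$$K_t(x,y):=\exp\big(-t|x-y|^2/(2d)\big).$$

Its eigenvalues $\sigma_1\ge\sigma_2\ge\dots\ge0$ sum to one. Suppose that a random function $F$ satisfies $EF(x)F(y)=K_t(x,y)$. If $\dim V\le n$ and $\Pi_V$ is the orthogonal projection onto $V$, then

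$$E\|F-V\|^2=\mathrm{tr}\big((I-\Pi_V)T\big)\ge\sum_{j>n}\sigma_j,\tag{14}$$

with equality for the span of the first $n$ eigenfunctions.

**Proposition 1.** *There is an absolute constant $C_0$ such that, if $\lambda\ge1$, $t=C_0\lambda$ and $n\le N_d(\lambda)$, then $\sum_{j>n}\sigma_j\ge1/8$.*

**Proof.** Let $c_0\le1/64$ be a small absolute constant, chosen below.

*The case $\lambda\le c_0d$.* Put $m:=\lceil8\lambda\rceil$ and $s:=\sqrt{m/d}$. In the notation of Theorem 1(iii), let $a:=E[X\mid sX+\sqrt sZ]$. By Theorem 1(ii), there is an absolute $c_1>0$ with $\mu\{|x|^2<c_1d\}\le1/4$. So the event

$$\mathcal E:=\{|a|^2\le4C_1sd,\ |X|^2\ge c_1d\}$$

has probability at least $1/2$. Define a measure $\mu'\le\mu$ by $\mu'(A):=\Pr(X\in A,\ \mathcal E)$.

The conditional density of $X$ given $sX+\sqrt sZ$ is $e^{-s|x|^2/2}$ times a log-concave function. Therefore, for a unit vector $\theta$, the variable $\theta\cdot(X-a)$ is sub-Gaussian with variance parameter $1/s$. It follows that

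$$\Big(\int(\theta\cdot x)^{2m}d\mu'\Big)^{1/(2m)}\le\sqrt{4C_1sd}+C\sqrt{m/s}\le C(md)^{1/4}.\tag{15}$$

Let $\hat x:=x/|x|$, and let $\pi_j(x)$ be the Poisson probabilities with mean $t|x|^2/d$. Expanding the exponential gives

$$K_t(x,y)=\sum_{j\ge0}\sqrt{\pi_j(x)\pi_j(y)}\,(\hat x\cdot\hat y)^j.$$

Each term is a positive semidefinite kernel. Let $T'$ be the operator on $\mathcal L^2_{\mu'}$ formed by the terms with $j\ge m$.

For $C_0\ge36/c_1$, the Poisson mean is at least $4m$ for $\mu'$-almost every $x$. Chebyshev's inequality gives $\sum_{j\ge m}\pi_j(x)\ge1/2$, so $\mathrm{tr}\,T'\ge1/4$.

By the Cauchy–Schwarz inequality, the kernel of $T'$ is at most $|\hat x\cdot\hat y|^m$ in absolute value. Hence (15) and $|x|^2\ge c_1d$ give

$$\|T'\|_{HS}^2\le(C_2m/d)^{m/2},$$

where $C_2$ is absolute and independent of $C_0$. Choose $c_0$ so small that $9C_2\lambda/d\le(\lambda/(ed))^{1/2}$ whenever $\lambda\le c_0d$. Then $\|T'\|_{HS}\le N_d(\lambda)^{-1}$. Since $d\ge1/c_0$, we get $\sqrt n\,\|T'\|_{HS}\le(ed)^{-1/2}\le1/8$.

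Replacing $\mu$ by $\mu'$ does not increase distances. So for every $V$ of dimension at most $n$,

$$E\|F-V\|^2\ge\mathrm{tr}\,T'-\sqrt n\,\|T'\|_{HS}\ge1/8.$$

The claim follows from the equality case of (14).

*The case $\lambda>c_0d$.* By Theorem 1(ii), $\|T\|_{HS}^2\le C_1^d(\pi d/t)^{d/2}$. Also $n\le e^d(\lambda/(c_0d))^{d/2}$. For $C_0$ large enough, $\sum_{j\le n}\sigma_j\le\sqrt n\,\|T\|_{HS}\le1/2$. □

We apply Proposition 1 to two random functions: a single plane wave and a Gaussian field. The second is made Lipschitz by clipping and smoothing, a device used for random polynomials by Bizeul and Klartag (2025). Define the dictionary

$$G_r:=\{x\mapsto r^{-1}\cos(\xi\cdot x+\beta)\mid|\xi|\le r,\ \beta\in\mathbb R\}\subseteq\mathrm{Lip}.$$

**Theorem 4.** *Let $\mu$ be isotropic and log-concave, and let $n\ge1$.*

(i) *For $r:=(32C_0\Lambda(n,d))^{1/2}$, one has $d_n(G_r)\ge1/(6r)$.*

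(ii) *If $A$ is a union of at most $e^n$ subspaces, each of dimension at most $n$, then $\delta(\mathrm{Lip},A)\ge c\,\Lambda(n,d)^{-1/2}$.*

**Proof.** (i) Let $t:=C_0\Lambda(n,d)$ and $F(x):=\sqrt2\cos(\xi\cdot x+\beta)$. Here $\xi$ is centered Gaussian with covariance $(t/d)I$, and $\beta$ is independent and uniform on $[0,2\pi]$. Then $EF(x)F(y)=K_t(x,y)$ and $\Pr(|\xi|>r)\le1/32$. For $\dim V\le n$, Proposition 1 and (14) give

$$\tfrac18\le E\|F-V\|^2\le\tfrac2{32}+2r^2\delta(G_r,V)^2.$$

So $\delta(G_r,V)^2\ge1/(32r^2)$.

(ii) Put $N:=216n$ and $t:=C_0\Lambda(N,d)$. By Lemma 1(i), $t\le C\Lambda(n,d)$. Let $F$ be the centered Gaussian field with covariance $K_t$. Its paths are smooth, and $EF(x)^2=1$ and $E|\nabla F(x)|^2=t$ for every $x$.

Let $Q$ project onto the eigenfunctions of $T$ with indices $j>N$. Their eigenvalues are at most $1/N$. For $\dim V\le n$, the variable $Y:=\|QF-QV\|$ satisfies

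$$Y\le\|F-V\|,\qquad EY^2\ge\tfrac18-\tfrac nN.$$

It is an $N^{-1/2}$-Lipschitz function of independent standard Gaussian variables. Thus $\mathrm{Var}\,Y\le1/N$, which gives $EY\ge1/3$. By Gaussian concentration, $\Pr(Y\le1/6)\le e^{-N/72}=e^{-3n}$. Summing over the subspaces in $A$, we get

$$\Pr(\|F-A\|\le1/6)\le e^{-2n}<1/4.$$

Let $F_1$ be $F$ clipped to $[-200,200]$. Then $E\|F-F_1\|^2\le3/200^2$. Take a regular measure $\tilde\mu$ close to $\mu$ in total variation, let $P_s$ be its semigroup, and put $F_2:=P_sF_1$ with $s:=10^{-4}/t$. By the spectral theorem,

$$E\int(F_1-F_2)^2d\tilde\mu\le s\,E\int|\nabla F_1|^2d\tilde\mu\le10^{-4}.$$

Since $|F_1-F_2|\le400$, a sufficiently close $\tilde\mu$ gives $(E\|F-F_2\|^2)^{1/2}\le1/50$. Hence $\Pr(\|F-F_2\|>1/12)<1/4$.

Some realization therefore has $\|F_2-A\|\ge1/12$. By (7), its Lipschitz constant is at most $C\sqrt t$. As $A$ is invariant under multiplication by scalars, dividing by $C\sqrt t$ completes the proof. □

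## 6. Comparisons of worst-case errors

Combining the two preceding sections gives our main result. Let $\varepsilon_n$ be the infimum of the radii for which $2^n$ balls in $\mathcal L^2_\mu$ cover $\{f\in\mathrm{Lip}\mid\int f\,d\mu=0\}$.

**Theorem 5.** *Let $\mu$ be an isotropic log-concave probability measure on $\mathbb R^d$.*

(i) *For every $n\ge1$, with absolute constants,*

$$d_n(\mathrm{Lip})\asymp\varepsilon_n\asymp\Lambda(n,d)^{-1/2}.$$

(ii) *For every $k\ge1$, $p\in(2,\infty]$ and $n\ge\dim\mathcal P_k$,*

$$c_k\,\Lambda(n,d)^{-k/2}\le d_n(W^k_p)\le C_{k,p}\,\Lambda(n,d)^{-k/2}.$$

**Proof.** The upper bounds on the widths follow from Theorem 3. The lower bounds follow from Theorem 4(i), since $G_r\subseteq\mathrm{Lip}$ and $r^{1-k}G_r\subseteq W^k_\infty$.

To bound $\varepsilon_n$ from below for $n\ge2$, apply Theorem 4(ii) to the subspaces spanned by the constants and one center of a covering. The case $n=1$ follows from $\varepsilon_1\ge\varepsilon_2$ and $\Lambda(2,d)=1$.

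For the upper bound, use the spaces in (13) with $k=1$, and fix $i\ge0$. Let $f\in\mathrm{Lip}$ have mean zero. For $0\le l\le i$, its projection onto $X_l\ominus X_{l-1}$ lies in a ball of radius $C2^{-l/2}$. Replace this projection by the nearest point of a $2^{l/2-i}$-net of the ball, of cardinality at most $(C2^{i-l})^{\dim X_l}$.

The sum of these points is within $C2^{-i/2}$ of $f$. By Lemma 1, the binary logarithm of the number of such sums is at most

$$C\sum_{l=0}^i(i-l+1)N_d(b_12^l)\le C\sqrt d\,N_d(b_12^i)\le N_d(C'2^i),$$

with an absolute $C'>1$. Take the largest $i$ with $C'2^i\le\Lambda(n,d)$. If there is none, use $\|f\|\le\sqrt\kappa$. □

Following Gnecco et al. (2011), we measure the advantage of a dictionary $G$ on a set $M$ by

$$\Delta_n(M):=d_n(M)-\delta(M,\mathrm{span}_nG).$$

The next corollary determines the largest advantage that Lipschitz units can have on their own variational ball.

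**Corollary 1.** *Let $\mu$ be isotropic and log-concave, and let $(\psi_j)$ be the sequence of Theorem 3 for $k=1$.*

(i) *Every bounded dictionary $G$ of $L$-Lipschitz functions satisfies*

$$\Delta_n(B_1(\|\cdot\|_G))\le\delta\big(B_1(\|\cdot\|_G),\mathrm{span}\{\psi_1,\dots,\psi_n\}\big)\le CL\,\Lambda(n,d)^{-1/2}.$$

*In particular, accuracy $\varepsilon\le L$ is reached with $n\le(ed)^{CL^2/\varepsilon^2}$.*

(ii) *For every $n\ge144$, some dictionary $G$ of 1-Lipschitz plane waves satisfies*

$$\Delta_n(B_1(\|\cdot\|_G))\ge c\,\Lambda(n,d)^{-1/2}.$$

**Proof.** Part (i) follows from Theorem 3 and $N_d(\lambda)\le(ed)^\lambda$. For (ii), take $G=G_r$ from Theorem 4(i). By (1), $\Delta_n\ge r^{-1}(1/6-n^{-1/2})\ge1/(12r)$. □

On the whole Lipschitz class, even very large finite dictionaries gain no more than a constant factor when $n\le e^d$.

**Corollary 2.** *Let $\mu$ be isotropic and log-concave, and let $G\subset\mathcal L^2_\mu$ be finite with $\mathrm{card}\,G\ge3$. Then*

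$$\delta(\mathrm{Lip},\mathrm{span}_nG)\ge c\,\Lambda(\lceil n\log\mathrm{card}\,G\rceil,d)^{-1/2}.$$

*If $n\le e^d$ and $\log\mathrm{card}\,G\le(nd)^a$ for some $a\ge1$, then $\delta(\mathrm{Lip},\mathrm{span}_nG)\ge c_a\,d_n(\mathrm{Lip})$.*

**Proof.** The set $\mathrm{span}_nG$ is a union of at most $(\mathrm{card}\,G)^n$ subspaces of dimension at most $n$, so Theorem 4(ii) applies. For the second claim, put $\lambda:=\Lambda(n,d)\le d$. By Lemma 1(i),

$$\lceil n\log\mathrm{card}\,G\rceil\le N_d(\lambda)^{2a+2}\le N_d(C_a\lambda).$$

Now use Theorem 5(i). □

## 7. Examples

### 7.1. Example 1: the role of volume

Let $\Omega$ be a convex body whose normalized Lebesgue measure has covariance $\sigma^2I$. By the slicing theorem, $\sigma\asymp\mathrm{vol}(\Omega)^{1/d}$. Rescaling Theorem 5 gives, for this measure,

$$d_n(\mathrm{Lip})\asymp\mathrm{vol}(\Omega)^{1/d}\,\Lambda(n,d)^{-1/2}.$$

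So such a domain enters only through the $d$-th root of its volume. This factor has order $1$ for $[-1,1]^d$, order $d^{-1/2}$ for the Euclidean unit ball, and order $d^{-1}$ for the unit ball of $\ell_1^d$.

### 7.2. Example 2: radial, deep and discontinuous units

Corollary 1(i) applies with $L=b$ to the radial units $\exp(-b^2|x-v|^2)$. It also applies to networks of any depth and width with 1-Lipschitz activations, if the product of the operator norms of their weight matrices is at most $L$.

Discontinuous units can be treated too. Let $A$ be a closed set with $\mu\{0<\mathrm{dist}(x,A)\le s\}\le\Gamma s$ for all $s>0$, and let $1\le\lambda\le d$. By mollification, (9) with $k=1$ applies to $(1-\sqrt\lambda\,\mathrm{dist}(\cdot,A))_+$. It gives

$$\|1_A-V(\lambda)\|\le3\sqrt\Gamma\,\lambda^{-1/4}+4e^{-\sqrt\lambda},$$

where $V(\lambda)$ is the space in (11), which does not depend on $A$.

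### 7.3. Example 3: polynomials can be far from optimal

Let $\mu$ have independent coordinates with density $1/(2\cosh(\pi x/2))$. It is isotropic and log-concave. The univariate orthonormal polynomials $q_j$ are the Meixner–Pollaczek polynomials, with generating function $(1+z^2)^{-1/2}e^{x\arctan z}$. Therefore

$$e^{irx}=\frac1{\cosh r}\sum_{j\ge0}(i\tanh r)^jq_j(x).$$

The squared distance of $e^{irx_1}$ from the complex polynomials of degree less than $m$ is thus $\tanh^{2m}r$. For $m\ge2$ and $r=\log2m$, this is at least $1/2$. Taking real and imaginary parts gives

$$\delta(\mathrm{Lip},\mathcal P_m)\ge\frac1{2\log2m}.$$

This logarithmic rate is a known feature of exponential tails (see Bizeul & Klartag, 2025). For fixed small $\varepsilon$ and large $d$, the spaces $\mathcal P_m$ need dimension at least $d^{\exp(c/\varepsilon)}$, whereas Theorem 3 needs $d^{C/\varepsilon^2}$.

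### 7.4. Example 4: the assumptions cannot be dropped

We use the following fact: if $M$ contains $N$ orthonormal functions, then $d_n(M)\ge\sqrt{1-n/N}$ for $n\le N$ (Gnecco et al., 2011, Theorem 3).

*Log-concavity.* The uniform measure on $\{-1,1\}^d$ is isotropic. Its $2^d$ characters are orthonormal and extend to 1-Lipschitz functions. Hence $d_n(\mathrm{Lip})\ge2^{-1/2}$ for $n\le2^{d-1}$.

*The condition $p>2$.* For an integer $N\ge4$, let $m:=\lfloor N^{2/3}\rfloor$ and $d:=2N+m+1$. Consider the convex body

$$\Omega:=\{(s,z,y)\in[0,N]\times\mathbb R^m\times\mathbb R^{2N}\mid\max_i|z_i|\le1+s/m,\ \max_i|y_i|\le1-s/N\}.$$

Under its uniform measure, the density of $s$ is proportional to $(1+s/m)^m(1-s/N)^{2N}$. Its logarithmic derivative is at most $-1$ everywhere and at least $-4$ on $[0,N/2]$. So the covariance is diagonal with entries of order one, and an affine map of bounded distortion makes $\Omega$ isotropic.

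Translate a fixed smooth bump to $[N/2-1,N/2]$, and normalize it to a function $\zeta(s)$ of norm one. The $2^m$ functions

$$f_I:=\zeta(s)\prod_{i\in I}\sqrt2\cos\frac{\pi z_i}{1+s/m},\qquad I\subseteq\{1,\dots,m\},$$

are orthonormal. On their support, $1+s/m\ge N/(2m)$. Hence

$$\|\nabla_zf_I\|^2\le4\pi^2m^3/N^2\le4\pi^2,\qquad\|\partial_sf_I\|\le\|\zeta'\|+\pi\le C.$$

Thus $d_n(W^1_2)\ge c$ for all $n\le2^{m-1}$, although $\Lambda(2^{m-1},d)\asymp d^{2/3}/\log d$. This also shows that the weight in Theorem 2(i) cannot be omitted.

## 8. Discussion

Up to absolute constants, all isotropic log-concave inputs are equally difficult for the linear approximation of Lipschitz functions. At fixed accuracy and fixed Lipschitz constant, the linear complexity of every dictionary is polynomial in $d$, with an exponent of order at most $L^2/\varepsilon^2$. A superpolynomial separation on a unit variational ball therefore requires that the ratio $L/\varepsilon$ grow with $d$, or that the inputs leave this class of measures. Plane waves already attain the largest possible order of $\Delta_n$.

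The approximator of Theorem 3 depends on $\mu$, and we have proved only that it exists. We do not know whether it can be computed from samples in time polynomial in its dimension. The remark of Gnecco et al. (2011), that a good linear approximator may be hard to find, therefore still applies.
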